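\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{Decode-forward and Compute-forward for the Two-Way Relay Channel by Sorting a Random Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhong and Vu established two achievable rate regions for the full-duplex two-way relay channel with direct links: a partial decode-forward region for discrete memoryless channels, and a region for Gaussian channels that combines decode-forward with compute-forward. We give a short, self-contained proof of both. For the combined region, nested lattice codes and lattice list decoding are replaced by a single expurgation. Each user sorts independent Gaussian vectors by a random linear form of their rounded coordinates, taken modulo one, and keeps one run of consecutive vectors. The transmitted signals remain exactly Gaussian over the ensemble, and every decoding step is analyzed with Markov's inequality and the law of large numbers.
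\end{abstract}

\section{Introduction}
The two-way relay channel (TWRC) adds a helping node to Shannon's two-way channel \cite{shannon}. We study the full-duplex version in which each user hears both the relay and the other user.

A decode-forward relay recovers both messages \cite{rankov,xie}, and so is subject to a sum-rate constraint. A compute-forward relay recovers only a sum of codewords \cite{nazer}. This strategy was developed with lattice codes for the Gaussian TWRC without direct links in \cite{wilson,nam}, and with direct links in \cite{song}.

Zhong and Vu \cite{zv} split each message into two layers and let the relay decode the first. In their Theorem~1 the second layer travels on the direct link alone. In their Theorem~2, for the Gaussian channel, the relay also computes the sum of the second layers. The latter result carries most of the difficulty. Its proof uses a chain of four nested lattices with goodness properties from \cite{elz}, the lattice computation theorem \cite{nazer,nam}, and a lattice list decoder \cite{song}.

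Parts of this machinery have since been simplified. Ordentlich and Erez \cite{oe} gave a more elementary construction of good nested lattices. Campello, Dadush and Ling \cite{cdl} showed that one good lattice with random Gaussian shaping suffices for the point-to-point channel. The closest alternative route to compute-forward is that of Lim et al.\ \cite{lim}, which builds on \cite{pp} and is extended in \cite{pastore}. It uses nested linear codes over finite fields, typicality encoding, packing and Markov lemmas adapted to linear codes, and a passage from discrete to continuous inputs.

In this paper we prove both theorems of \cite{zv}, at full strength, from one superposition code. For the first theorem the code is that of \cite{zv}, and only the analysis is shortened. For the second we expurgate the same code by sorting. This step is the main contribution: it makes the sum decodable while keeping the independence that a random coding analysis needs. No coding theorem and no result about lattices is quoted in either proof. Section~\ref{sec:comp} compares the arguments and records the ideas we have borrowed.

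\section{Channel Model}
\subsection{Discrete memoryless TWRC model}
The channel has finite alphabets and transition law $p(y_1,y_2,y_r|x_1,x_2,x_r)$, where $1,2$ refer to the users and $r$ to the relay. The users hold independent uniform messages of rates $R_1,R_2\ge0$. Each input symbol may depend on the past outputs of its node and, at a user, on that user's message. A user decodes from its outputs and its own message. We call a rate pair achievable if it is a limit of pairs at which the average error probability can be made to vanish as the code length grows.

Throughout, $\{i,j\}=\{1,2\}$, logarithms are binary, $[x]^+=\max\{x,0\}$, and $C(x)=\frac12\log(1+x)$.

\subsection{Gaussian TWRC model}
Here
\[
Y_j=X_i+X_r+Z_j,\qquad Y_r=X_1+X_2+Z_r,
\]
with independent centered Gaussian noises of variances $N_1,N_2,N_r>0$. The transmitted sequences must have average powers at most $P_1,P_2,P_r$, respectively.

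\section{A Partial Decode-Forward Scheme}\label{sec:pdf}
Every decoder in this paper assigns nonnegative scores to its candidates and selects a largest one. It can err only if the total score $T$ of the wrong candidates is at least the score $L$ of the true one. The following observation handles all such events.

\begin{lem}\label{lem:markov}
For each $n$, let $T\ge0$ and $L>0$ be random variables, with $L$ determined by a collection $\G$ of random variables. If $\E[T|\G]/L\to0$ in probability, then $\Pr\{T\ge L\}\to0$.
\end{lem}
\begin{proof}
Markov's inequality and bounded convergence give $\Pr\{T\ge L\}\le\E\min\{1,\E[T|\G]/L\}\to0$.
\end{proof}

Bold letters denote vectors of length $n$, and $p(\by|\bx)$ is the product of the single-letter probabilities or densities. Write $G\doteq2^{nc}$ if $\frac1n\log G\to c$ in probability. For i.i.d.\ tuples, the law of large numbers gives
\begin{equation}\label{lln}
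\frac{p(\by|\bz)}{p(\by|\bx,\bz)}\doteq2^{-nI(X;Y|Z)},\quad
p(\bs|\by)\doteq2^{-nH(S|Y)},
\end{equation}
where $S$ is discrete and the exponents are assumed finite.

\subsection{Achievable rates for the discrete memoryless TWRC}
Given a distribution $p(u_1,x_1)p(u_2,x_2)p(x_r)$, put
\begin{align*}
A_i&=I(U_i;Y_r|U_j,X_r), & A_0&=I(U_1,U_2;Y_r|X_r),\\
D_i&=I(X_i;Y_j|U_i,X_j,X_r), & E_i&=I(X_i,X_r;Y_j|X_j).
\end{align*}

\begin{thm}[{\cite[Theorem 1]{zv}}]\label{thm:pdf}
For the discrete memoryless TWRC and any such distribution, $(R_1,R_2)$ is achievable if
\begin{equation}\label{pdf}
\begin{aligned}
R_i&\le\min\{A_i+D_i,\,E_i\},\quad i=1,2,\\
R_1+R_2&\le A_0+D_1+D_2.
\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Split $R_i=R_{i0}+R_{ii}$ by the rule
\begin{equation}\label{split}
R_{i0}=[R_i-d_i]^+,\qquad R_{ii}=\min\{R_i,d_i\},
\end{equation}
with $d_i=D_i$. Then $R_{ii}\le D_i$ and
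\begin{equation}\label{common}
R_{i0}\le A_i,\qquad R_{10}+R_{20}\le A_0,\qquad R_i\le E_i.
\end{equation}
The middle inequality follows from the sum bound in \eqref{pdf} if $R_{10},R_{20}>0$, and from $A_i\le A_0$ otherwise. After multiplying all rates by $1-\epsilon$, we may assume that each inequality is strict unless its left side is zero.

User $i$ will send $B-1$ messages in $B$ blocks of length $n$. A message is a pair $(m_{i0},m_{ii})$, whose parts take $M_{i0}=\lfloor2^{nR_{i0}}\rfloor$ and $M_{ii}=\lfloor2^{nR_{ii}}\rfloor$ values.

\subsubsection{Codebook generation}
Use independent codebooks in different blocks.
\begin{itemize}
\item For each $m_{i0}$, draw a cloud center $\bu_i(m_{i0})\sim p(\bu_i)$. Given this center, draw $M_{ii}$ independent codewords $\bx_i(m_{i0},m_{ii})\sim p(\bx_i|\bu_i)$.
\item Call $w=(m_{10},m_{20})$ the \emph{label} of the two messages. Draw an independent relay codeword $\bx_r(w)\sim p(\bx_r)$ for every label.
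\end{itemize}

\subsubsection{Encoding}
In each block the users send the codewords of their current messages, and the relay sends the codeword of the label it decoded from the preceding block. The relay uses a fixed label in block $1$. In block $B$ the users send dummy messages, drawn uniformly as part of the code.

\subsubsection{Decoding}
Consider the \emph{ideal system} in which the relay always uses the true label, and the decoders for block $b$ are told the relay codeword of block $b$. That codeword is determined by the messages of block $b-1$, so the real and ideal systems agree until the first decoding error. It therefore suffices to show that each decoding step of the ideal system fails with vanishing probability.

Fix $b<B$. Symbols without arguments denote the cloud centers, inputs and outputs that actually occur in block $b$, and primes refer to block $b+1$. Within each block these signals are i.i.d.\ with the chosen single-letter law. Let $\G$ consist of these signals for both blocks, together with the messages of block $b$. Given $\G$, the unused user codewords of block $b$ and the unused relay codewords of block $b+1$ are still distributed as they were generated.

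\subsubsection*{Decoding at the relay}
The score of a pair $(\tilde m_{10},\tilde m_{20})$ is $p(\by_r|\bu_1(\tilde m_{10}),\bu_2(\tilde m_{20}),\bx_r)$. Averaging over a wrong center removes it from the conditioning. Hence $L=p(\by_r|\bu_1,\bu_2,\bx_r)$ and
\begin{align}
\E[T|\G]={}&(M_{10}-1)\,p(\by_r|\bu_2,\bx_r)\nonumber\\
&+(M_{20}-1)\,p(\by_r|\bu_1,\bx_r)\nonumber\\
&+(M_{10}-1)(M_{20}-1)\,p(\by_r|\bx_r).\label{mac}
\end{align}
After division by $L$, the three probabilities are $\doteq2^{-nA_1}$, $2^{-nA_2}$ and $2^{-nA_0}$. By \eqref{common}, each resulting term is zero or tends to zero in probability, so Lemma~\ref{lem:markov} applies.

\subsubsection*{Decoding at each user}
By symmetry we treat user 2. A candidate for the message of user 1 determines a codeword $\tilde\bx_1$ and, together with the message of user 2, a label $\tilde w$. Its score is
\begin{equation}\label{score}
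p(\by_2|\tilde\bx_1,\bx_2,\bx_r)\;p(\by_2'|\bx_2',\bx_r'(\tilde w)).
\end{equation}
For a candidate in a wrong cloud, $\tilde\bx_1$ and $\bx_r'(\tilde w)$ are independent of each other and of $\G$. The contribution of these candidates to $\E[T|\G]/L$ is
\begin{equation}\label{cloud}
(M_{10}-1)M_{11}\,
\frac{p(\by_2|\bx_2,\bx_r)}{p(\by_2|\bx_1,\bx_2,\bx_r)}\,
\frac{p(\by_2'|\bx_2')}{p(\by_2'|\bx_2',\bx_r')}.
\end{equation}
By the chain rule, the product of the two ratios is $\doteq2^{-nE_1}$. The wrong candidates in the true cloud have the true label, and contribute
\begin{equation}\label{sat}
(M_{11}-1)\,\frac{p(\by_2|\bu_1,\bx_2,\bx_r)}{p(\by_2|\bx_1,\bx_2,\bx_r)},
\end{equation}
where the ratio is $\doteq2^{-nD_1}$. The constraints on $R_1$ and $R_{11}$ make both contributions vanish, and Lemma~\ref{lem:markov} applies again.

Some code performs at least as well as the ensemble average. Letting $n\to\infty$, then $B\to\infty$ and $\epsilon\to0$, proves the theorem.
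\end{proof}

\subsection{Rate region for the Gaussian TWRC}
Fix $\alpha,\beta\in[0,1]$ and let
\[
Q_1=(1-\alpha)P_1,\qquad Q_2=(1-\beta)P_2,\qquad Q=Q_1+Q_2.
\]
Take $X_i=U_i+V_i$, where $U_i\sim\mathcal N(0,P_i-Q_i)$, $V_i\sim\mathcal N(0,Q_i)$ and $X_r\sim\mathcal N(0,P_r)$ are independent. Writing also $F_i=I(X_r;Y_j|X_j)$, we have
\begin{equation}\label{gauss}
\begin{gathered}
A_i=C\Big(\frac{P_i-Q_i}{Q+N_r}\Big),\quad
A_0=C\Big(\frac{P_1+P_2-Q}{Q+N_r}\Big),\\
D_i=C\Big(\frac{Q_i}{N_j}\Big),\quad
E_i=C\Big(\frac{P_i+P_r}{N_j}\Big),\\
F_i=C\Big(\frac{P_r}{P_i+N_j}\Big).
\end{gathered}
\end{equation}

\begin{cor}\label{cor:gauss}
For the Gaussian TWRC, the region \eqref{pdf} with the values \eqref{gauss} is achievable.
\end{cor}
\begin{proof}
The preceding proof applies with output densities. To meet the power constraints, generate the code with all powers multiplied by $1-\eta$, where $\eta>0$ is small enough to preserve the strict rate inequalities. A node sends zero in place of any codeword that exceeds its true power limit. In the ideal system we make no replacement and count this event as an error. The inputs there are i.i.d., so its probability vanishes by the law of large numbers.
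\end{proof}

\section{A Combined Scheme for the Gaussian TWRC}\label{sec:comb}
We now add the sum of the rounded second layers to the relay's label. With $\gamma\in[0,1]$ and $\bar\gamma=1-\gamma$, define
\begin{align*}
J_i&=\Big[\frac12\log\Big(\frac{Q_i}{Q}+\frac{Q_i}{N_r}\Big)\Big]^+,\\
G_i&=C\Big(\frac{P_i-Q_i+\gamma P_r}{Q_i+\bar\gamma P_r+N_j}\Big),\\
\Gamma_i&=C\Big(\frac{\bar\gamma P_r}{P_i+N_j}\Big)+C\Big(\frac{Q_i}{N_j}\Big),
\end{align*}
where $J_i=0$ if $Q_i=0$. The quantities $I_1,\dots,I_9$ of \cite{zv} are, in order, $A_1,A_2,A_0,J_1,J_2,G_1,G_2,\Gamma_1,\Gamma_2$.

\begin{thm}[{\cite[Theorem 2]{zv}}]\label{thm:comb}
For the Gaussian TWRC and any $\alpha,\beta,\gamma\in[0,1]$, the pair $(R_1,R_2)$ is achievable if
\begin{align*}
R_i&\le\min\{A_i,G_i\}+\min\{J_i,\Gamma_i\},\quad i=1,2,\\
R_1+R_2&\le A_0+\min\{J_1,\Gamma_1\}+\min\{J_2,\Gamma_2\}.
\end{align*}
\end{thm}

The rate $J_i$ comes from a scalar calculation. For $\delta>0$, let $K_i$ be the integer nearest to $V_i/\delta$, and put
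\[
S=K_1+K_2,\qquad Y=V_1+V_2+Z_r.
\]
The integer variables have finite variance, hence finite entropy.

\begin{lem}\label{lem:round}
If $Q_i>0$ and $\sigma^2=QN_r/(Q+N_r)$, then
\[
H(K_i)-H(S|Y)\ge\frac12\log\frac{Q_i}{(\sigma+2\delta)^2}.
\]
If $J_i>0$, the right side tends to $J_i$ as $\delta\to0$.
\end{lem}
\begin{proof}
Given $K_i$, the variable $V_i$ lies in an interval of length $\delta$. Therefore
\[
H(K_i)=h(V_i)-h(V_i|K_i)\ge\tfrac12\log(2\pi eQ_i/\delta^2).
\]
Let $\xi$ be independent and uniform on $[-\frac12,\frac12]$, and let $c=Q/(Q+N_r)$. Then $\E(V_1+V_2-cY)^2=\sigma^2$, and $S+\xi$ is within $2$ of $(V_1+V_2)/\delta$. So $S+\xi-cY/\delta$ has second moment at most $(\sigma/\delta+2)^2$. Since the Gaussian law maximizes entropy for a given second moment,
\begin{align*}
H(S|Y)&=h(S+\xi|Y)\le h(S+\xi-cY/\delta)\\
&\le\tfrac12\log\big(2\pi e(\sigma/\delta+2)^2\big).
\end{align*}
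Subtract the two bounds. The limit follows from $1/\sigma^2=1/Q+1/N_r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comb}]
\setcounter{subsubsection}{0}
Apply \eqref{split} with $d_i=\min\{J_i,\Gamma_i\}$. As before, $R_{i0}\le\min\{A_i,G_i\}$ and $R_{10}+R_{20}\le A_0$. We have $\Gamma_i\le D_i+F_i$ because $\bar\gamma\le1$. Also, replacing $P_i$ by $Q_i\le P_i$ in the definition of $\Gamma_i$ gives
\[
\Gamma_i\le C\Big(\frac{Q_i+\bar\gamma P_r}{N_j}\Big)=E_i-G_i.
\]
Thus the split rates satisfy \eqref{common} and
\begin{equation}\label{second}
R_{ii}\le\min\{J_i,\,D_i+F_i\}.
\end{equation}
We use only \eqref{common} and \eqref{second} from now on.

Reduce the rates as in Theorem~\ref{thm:pdf}, and then the powers as in Corollary~\ref{cor:gauss}, keeping the same notation. Each inequality is now strict unless its left side is zero. By Lemma~\ref{lem:round}, we can fix $\delta$ and $\rho$ so that
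\begin{equation}\label{rho}
H(S|Y)<\rho,\qquad R_{ii}+\rho<H(K_i)\ \text{ if }R_{ii}>0.
\end{equation}
Put $q=\lceil2^{n\rho}\rceil$. The \emph{rounding} of $\bv\in\mathbb R^n$ is the vector $\bk\in\mathbb Z^n$ nearest to $\bv/\delta$.

\subsubsection{Codebook generation}
For each block independently, draw $\ba$ uniformly from $[0,1)^n$, the same for both users. The \emph{phase} of a vector with rounding $\bk$ is the fractional part of $\langle\ba,\bk\rangle$.
\begin{itemize}
\item For each $i$ and $m_{i0}$, draw a Gaussian center $\bu_i(m_{i0})$ as before. Independently, draw a \emph{pool} of $qM_{ii}$ vectors with i.i.d.\ $\mathcal N(0,Q_i)$ entries.
\item Sort each pool by phase, breaking ties by the original index, and cut it into $q$ runs of $M_{ii}$ consecutive vectors. Keep one run, chosen uniformly and independently. Add its members to $\bu_i(m_{i0})$ to obtain the codewords $\bx_i(m_{i0},m_{ii})$.
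\item Let the label be $w=(m_{10},m_{20},\bk_1+\bk_2)$, where $\bk_i$ is the rounding of the pool vector $\bv_i$ selected by user $i$. Draw an independent Gaussian relay codeword for every triple $(m_{10},m_{20},\bs)$ with $\bs\in\mathbb Z^n$. Any one code uses only finitely many of these.
\end{itemize}

Call two integer vectors \emph{$t$-close} if the inner product of their difference with $\ba$ is within $t$ of an integer. For a fixed nonzero integer vector, this inner product is uniform modulo one. Hence
\begin{equation}\label{close}
\Pr\{\bk,\tilde\bk\text{ are $t$-close}\}\le2t
\quad\text{for fixed }\bk\ne\tilde\bk.
\end{equation}

\subsubsection{Encoding}
The nodes proceed as in Section~\ref{sec:pdf}, with the new labels. Whatever the sorted order, a uniform member of a uniform run is a uniform member of the pool. So the original pool indices of $\bv_1$ and $\bv_2$ are independent of $\ba$ and of all the vectors drawn. In particular, the signals of the ideal system have the same i.i.d.\ Gaussian law as without expurgation.

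\subsubsection{Decoding}
Define $\G$ as before, except that it contains these two original pool indices \emph{in place of} $m_{11},m_{22}$. Given $\G$, the following are still independent with their original laws: the vector $\ba$ of block $b$, the unused centers and pool vectors of that block, the choices of run in its wrong clouds, and the unused relay codewords of block $b+1$.

The following two properties hold with probability tending to one.
\begin{itemize}
\item[(a)] For $i=1,2$, every rounding in the run containing $\bv_i$ is $(n/q)$-close to $\bk_i$.
\item[(b)] If $R_{ii}>0$, no other member of the pool containing $\bv_i$ has rounding $\bk_i$.
\end{itemize}
For (a), the phases of the $q$ runs of a pool span intervals of total length at most $1$. The chosen interval thus has length above $n/q$ with probability at most $1/n$. For (b), the probability of failure given $\G$ is at most
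\[
qM_{ii}\,p(\bk_i)\doteq2^{n(\rho+R_{ii}-H(K_i))},
\]
which tends to zero in probability by \eqref{rho}. We count a failure of (a) or (b) as an error. The expectations below are not conditioned on these properties.

\subsubsection*{Decoding at the relay}
The relay decodes $(m_{10},m_{20})$ as before, and \eqref{mac} is unchanged. When this succeeds, it knows $\by=\by_r-\bu_1-\bu_2$ and the two runs in use. Its candidates for $\bs=\bk_1+\bk_2$ are the distinct sums $\tilde\bs$ of one rounding from each run, with scores $p(\tilde\bs|\by)$ computed from the law of $(S,Y)$.

Under (a), every candidate is $(2n/q)$-close to $\bs$. The total wrong score is then at most the sum $T$ of $p(\tilde\bs|\by)$ over all $\tilde\bs\in\mathbb Z^n\setminus\{\bs\}$ that are $(2n/q)$-close to $\bs$. Since $p(\cdot|\by)$ sums to one, \eqref{close} gives
\[
\frac{\E[T|\G]}{L}\le\frac{4n}{q\,p(\bs|\by)}\doteq2^{n(H(S|Y)-\rho)}.
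\]
By \eqref{rho} and Lemma~\ref{lem:markov}, the relay recovers the label with probability tending to one.

\subsubsection*{Decoding at each user}
User 2 again uses the score \eqref{score}. This score is defined for every pool member of user 1, kept or not, and does not depend on $\ba$. A pool member of a wrong cloud is kept with probability $1/q$, whatever its score. So the wrong clouds contribute exactly \eqref{cloud}, which vanishes.

It remains to treat the true cloud, where we may assume $R_{11}>0$. Under (a) and (b), every wrong candidate has a rounding $\tilde\bk\ne\bk_1$ that is $(n/q)$-close to $\bk_1$. Let $T$ be the total score of all members of the true pool with these two properties.

Fix one of the $qM_{11}-1$ unused members, and average its term in $T$ in three steps. Averaging over $\ba$ gives a factor at most $2n/q$, by \eqref{close}. Next, $\tilde\bk+\bk_2\ne\bs$, so its label is wrong, and averaging over its relay codeword turns the second factor of \eqref{score} into $p(\by_2'|\bx_2')$. Finally, drop the restriction $\tilde\bk\ne\bk_1$ and average over the member itself. This turns the first factor into $p(\by_2|\bu_1,\bx_2,\bx_r)$. Summing over the members, we obtain
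\begin{align*}
\frac{\E[T|\G]}{L}&\le2nM_{11}\,
\frac{p(\by_2|\bu_1,\bx_2,\bx_r)}{p(\by_2|\bx_1,\bx_2,\bx_r)}\,
\frac{p(\by_2'|\bx_2')}{p(\by_2'|\bx_2',\bx_r')}\\
&\doteq2^{n(R_{11}-D_1-F_1)}.
\end{align*}
This bound takes the place of \eqref{sat}, and it vanishes by \eqref{second}. Lemma~\ref{lem:markov}, applied to the sum of the two contributions, shows that user 2 decodes reliably. User 1 is symmetric. We conclude as in Theorem~\ref{thm:pdf}, enforcing the power constraints as in Corollary~\ref{cor:gauss}.
\end{proof}

\begin{rem}
For the Gaussian TWRC and any $\alpha,\beta\in[0,1]$, the proof achieves all split rates that satisfy \eqref{common} and \eqref{second}. This region does not involve $\gamma$, and it contains the region of Theorem~\ref{thm:comb} for every $\gamma$. The relay therefore has no need to divide its power between two layers.
\end{rem}

\section{Comparison with Earlier Proofs}\label{sec:comp}
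For Theorem~\ref{thm:pdf} the saving is modest. The explicit split \eqref{split} replaces Fourier--Motzkin elimination, and Lemma~\ref{lem:markov} replaces typical sets and covers the Gaussian case without discretization. Bounding maximum likelihood errors by Markov's inequality is classical; see \cite{gallager}. Zhong and Vu already observe that binning at the relay is optional, and the same principle appears in \cite{tuncel}. A two-block product rule like \eqref{score} is described in \cite{haija}, where the analysis uses typicality.

For Theorem~\ref{thm:comb}, the sorting step does the work of three separate ingredients of \cite{zv}.
\begin{itemize}
\item Shaping lattices and dithers are unnecessary, because the selected vector is Gaussian. For the same reason, treating an undecoded layer as noise needs no comparison between lattice and Gaussian distributions.
\item Good coding lattices and the computation theorem are replaced by property (a) and inequality \eqref{close}.
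\item List decoding is unnecessary, because the competing codewords come from an independent Gaussian pool and can be scored directly.
\end{itemize}
In contrast with \cite{lim,pastore}, the two transmitted vectors are exactly independent of each other and of the linear form. No Markov lemma or packing lemma for linear codes is needed. Rounding is used only for the phases and labels, so the channel inputs and outputs are never discretized.

Applying a common linear hash to two sequences in order to recover their sum is the idea of K\"orner and Marton \cite{km}. Rates of the form $H(K_i)-H(S|Y)$ are due to \cite{pp,lim}, and the entropy estimates in Lemma~\ref{lem:round} are standard. Collecting integer vectors with nearby phases is Dirichlet's pigeonhole argument. The fact that a random member of a random run keeps its law is analogous to the sampling lemma for lattice cosets \cite[Lemma~2]{cdl}. We are not aware of an earlier use of sorted random codebooks for compute-forward.

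\section{Conclusion}
Both regions of Zhong and Vu follow from superposition coding and first-moment bounds. On the Gaussian TWRC, keeping a fraction $2^{-n\rho}$ of each pool makes the sum decodable when $\rho>H(S|Y)$, and the sum identifies a user's second layer when $R_{ii}+\rho<H(K_i)$. These two conditions give the compute-forward rate for unequal powers, with no appeal to the existence of good lattices.

\end{document}
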